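\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\vec}[1]{\bm{\mathrm{#1}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Esc}{Esc}
\DeclareMathOperator{\sd}{sd}

\title{Tight Exponents for Gaussian Estimation under\\ Unknown Convex Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

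\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, how many samples are needed to estimate a $d$-dimensional Gaussian when a sample is visible only if it lies in an \emph{unknown convex set} $S$ of constant mass. The best known algorithms use $d^{\sqrt d\cdot\poly(1/\eps)}$ samples, in line with the $2^{\Omega(\sqrt d)}$ cost of learning $S$ itself. We show that the right exponent is $d^{1/3}$.
\begin{itemize}
\item[(i)] For every Gaussian and every such $S$, the mean and covariance can be estimated to error $\eps$ with $\exp\left(O(d^{1/3}\log^2(d/\eps))\right)$ samples and time.
\item[(ii)] Every estimator needs more than $\exp(d^{1/3}/20)$ samples to reach a small constant error. This holds even if the covariance is the identity and the mean is one of two known vectors.
\end{itemize}
Our estimator solves a single convex program, which fits the tightest Gaussian envelope over the data at a slightly reduced variance. The same program gives a quasi-polynomial time algorithm when $S$ is a polytope with polynomially many facets.
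\end{abstract}

\section{Introduction}

Data are often filtered before a statistician sees them. In the basic model of this phenomenon, points are drawn from a Gaussian $\cN(\vec\mu^*,\vec\Sigma^*)$ on $\R^d$, those outside a set $S$ are discarded, and the task is to recover $\vec\mu^*$ and $\vec\Sigma^*$ from the rest. The problem goes back to Galton, Pearson and Fisher; see \cite{Coh91} for its history. Its difficulty depends on what we are told about $S$.
\begin{itemize}
\item \textbf{Known Truncation.} If membership in $S$ can be queried and $S$ has constant mass, then $\tilde O(d^2/\eps^2)$ samples and polynomial time suffice, whatever the shape of $S$ \cite{DGTZ18}. Fewer samples suffice when $\vec\Sigma^{*-1}$ is sparse \cite{BDNP21}, and the dependence on the inverse mass can be made polynomial \cite{KKT25}.

\item \textbf{Unknown Truncation.} If nothing is known about $S$, estimation is impossible \cite{DGTZ18}, so $S$ must be restricted to some class. For a class with Gaussian surface area $\Gamma$, the parameters can be estimated with $d^{\Gamma^2\poly(1/\eps)}$ samples and time. This was proved for diagonal or nearly isotropic covariances in \cite{KTZ19}, and for all covariances in \cite{LMZ24}. Polynomial time algorithms exist for boxes and halfspaces \cite{LMZ24,LSSW26}. Very recently, time $d^{O(k)}/\eps^2$ was achieved for sets whose boundary lies in the zero set of a degree-$k$ polynomial, such as intersections of $k$ halfspaces \cite{Mom26}.
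\end{itemize}

This paper is about an unknown \emph{convex} set, which is what arises when a record is kept only if it passes a list of undisclosed linear tests. Convex sets have surface area $O(d^{1/4})$ \cite{Ball93}, so the results above give $d^{\sqrt d\poly(1/\eps)}$ samples. There are two reasons to expect $\sqrt d$ to be the true exponent. The surface area bound is attained \cite{Naz03}, and learning a convex set under the standard Gaussian takes $2^{\Omega(\sqrt d)}$ examples \cite{KOS08}. Neither fact is a lower bound for estimating the parameters, however, and the known lower bounds for that task use non-convex sets \cite{KTZ19,DKPZ24}. As far as we know, every answer between $\poly(d)$ and $d^{O(\sqrt d)}$ remained possible.

\paragraph{Statement of the results}
Our first theorem lowers the exponent from $\sqrt d$ to $d^{1/3}$. It also replaces the polynomial dependence of the exponent on $1/\eps$ by a polylogarithmic one.

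\begin{theorem}[Upper bound]\label{thm:main1}
Fix $\alpha\in(0,1)$. There is an algorithm with the following guarantee. Let $d\geq2$ and $\eps\in(0,1/2]$, and let $S\subseteq\R^d$ be an unknown convex set with mass at least $\alpha$ under an unknown Gaussian $\cN(\vec\mu^*,\vec\Sigma^*)$ with $\vec\Sigma^*\succ0$. The algorithm draws
\[
n=\exp\left(O\left(d^{1/3}\log^2(d/\eps)\right)\right)
\]
truncated samples, runs in time\footnote{We count arithmetic operations and evaluations of elementary functions on real numbers. Hidden constants depend only on $\alpha$.} $\poly(n)$, and with probability at least $99\%$ returns $\hat{\vec\mu},\hat{\vec\Sigma}$ such that
\[
\norm{\vec I-\vec\Sigma^{*-1/2}\hat{\vec\Sigma}\vec\Sigma^{*-1/2}}_F\leq\eps
\quad\text{and}\quad
\norm{\vec\Sigma^{*-1/2}(\hat{\vec\mu}-\vec\mu^*)}_2\leq\eps .
\]
\end{theorem}

So the Gaussian can be recovered from far fewer samples than the set that truncates it. Our second theorem shows that the power $1/3$ cannot be improved, with any amount of computation.

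\begin{theorem}[Lower bound]\label{thm:main2}
For every $\alpha\in(0,1)$ there is an $\eps_0>0$ such that the following holds for all large $d$. Consider any estimator $\hat{\vec\mu}$ that uses at most $\exp(d^{1/3}/20)$ truncated samples. There are a mean $\vec\mu^*\in\{\eps_0\vec e_1,-\eps_0\vec e_1\}$ and a convex set $S$, of mass at least $\alpha$ under $\cN(\vec\mu^*,\vec I)$, for which
\[
\Pr\left[\norm{\hat{\vec\mu}-\vec\mu^*}_2<\eps_0\right]<2/3 .
\]
\end{theorem}

Hence the sample complexity is $2^{\tilde\Theta(d^{1/3})}$ for every accuracy between $1/\poly(d)$ and a small constant. For intersections of $k\geq3$ halfspaces, our estimator runs in time $d^{O(\log k\cdot\log^2(\eps^{-1}\log k))}$; see Appendix \ref{sec:polytope}. This is quasi-polynomial when $k$ and $1/\eps$ are polynomial in $d$. In that regime the earlier bounds $d^{\log k\cdot\poly(1/\eps)}$ and $d^{O(k)}/\eps^2$ are both exponential in a power of $d$.

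\paragraph{Our techniques}
Theorem \ref{thm:main1} rests on two ideas. The first is that a convex set can have a large boundary for one Gaussian, but not for all of its dilates. Pick $s$ uniformly from $[1-\eta,1]$. We show that the points of $S$ within distance $r$ of its boundary have expected mass $O(r/\sqrt\eta)$ under $\cN(\vec0,s\vec I)$, in every dimension (Lemma \ref{lem:scale}). At a typical such variance, polynomials of degree about $1/\eta$ can therefore resolve the set, at a cost of about $d^{1/\eta}$ samples. Since the data are Gaussian inside $S$, we can move them to variance $s$ by reweighting, at a cost of $\exp(O(\eta^2d))$. The two costs balance at $\eta\approx d^{-1/3}$. The link between surface area and dilation is present in \cite{Naz03,DNS22}, and Gaussian reweighting of samples has been used for other purposes, for example in \cite{BV08}.

The second idea handles the accuracy. The density of the data equals $e^{q^*}$ on $S$ and zero elsewhere, for a quadratic polynomial $q^*$. We search for the quadratic $q$ that is smallest on average over the data, subject to $e^q$ lying above the density. We test this constraint only against squares of low-degree polynomials, which gives a convex program. If the solution is not $q^*$, it must dip below $q^*$ on a constant fraction of $S$. Here we use anti-concentration of quadratics, as \cite{DGTZ18} does to prove strong convexity of the truncated likelihood. To expose the dip, we need a polynomial that is tiny outside $S$, but we may give up a small \emph{constant} fraction of $S$. For a convex set, the degree of such a polynomial grows only as $\log^2(1/\eps)$, whereas approximating all of $S$ costs $\poly(1/\eps)$. For the sampling error, we use the reduction applied to the truncated likelihood in \cite{BDNP21} (see also Chapter 9 of \cite{Wai19}): by convexity, it is enough that finitely many empirical averages, evaluated at the true parameter, concentrate entrywise.

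For Theorem \ref{thm:main2}, we intersect about $e^{t^2/2}$ random constraints at distance $t$ from the origin, as in \cite{Naz03}. On $e^{o(t^2)}$ points, such a body acts like independent random deletion. This effect is used for convexity testing in \cite{CFSS17}, and random sets that imitate deletion appear in \cite{DGTZ18,KTZ19}. Our difficulty is that the deletion probabilities must cancel a shift of the mean essentially exactly. We arrange this by bending each constraint as a function of the norm of the point and of its first coordinate. The bent constraints stay convex across a shell of width $\sqrt d/t^2$, and a sample leaves that shell with probability $\exp(-\Omega(d/t^4))$. The two exponents $t^2$ and $d/t^4$ meet at $d^{1/3}$.

\paragraph{Other related works}
Deciding whether a \emph{known} Gaussian has been truncated by a convex set takes only $O(d)$ samples \cite{DNS23}, so Theorem \ref{thm:main2} separates detecting convex truncation from correcting for it. Statistical query algorithms need $d^{\poly(1/\eps)}$ time for some simple non-convex sets \cite{DKPZ24}. The algorithm of \cite{Mom26}, like ours, works from moments and does not first learn $S$, but it requires an algebraic boundary. Linear regression with an unknown truncation set is treated in \cite{LMZ24,KMKC26}. Finally, \cite{DKP26,VPHK26} study Gaussian estimation when the deletion rule is arbitrary but every point has some chance to survive. Under truncation, points outside $S$ never survive.

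\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Vectors and matrices are in bold. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\gamma_s$ for both the distribution $\cN(\vec0,s\vec I)$ and its density. The vector $\vec Z\sim\gamma_1$ is always independent of everything else. A \emph{quadratic} is a polynomial on $\R^d$ of degree at most two. The letters $c,C$, and the constants in $O(\cdot)$, are positive, depend only on $\alpha$, and may change from line to line.

\paragraph{Norms}
We use $\norm{\cdot}_2$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. For a function $F$ we write $\norm{F}_{L^p}=(\int|F|^p\,d\gamma_s)^{1/p}$ and $\norm F=\norm F_{L^2}$. The variance $s$ will be clear from the context.

\paragraph{Truncated Gaussian Distribution}
Let $\gamma^*$ denote $\cN(\vec\mu^*,\vec\Sigma^*)$ and its density, and put $\vec\Theta^*=\vec\Sigma^{*-1}$ and $\vec v^*=\vec\Theta^*\vec\mu^*$. The samples are drawn from the distribution $P$ with density
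\[
\one_S(\vec x)\,e^{q^*(\vec x)},\qquad\text{where}\qquad q^*(\vec x)=\log\frac{\gamma^*(\vec x)}{\gamma^*(S)}=-\frac12\vec x^\top\vec\Theta^*\vec x+\vec v^{*\top}\vec x+\text{const}.
\]

\paragraph{Convex sets}
The boundary of a convex set has measure zero, so we take $S$ to be closed. Let $S_r$ be the set of points $\vec x$ such that the closed ball of radius $r$ around $\vec x$ lies in $S$. A point $\vec x\notin S$ is separated from $S$ by a hyperplane, and $S_r$ lies at distance at least $r$ beyond that hyperplane. Hence
\begin{equation}\label{eq:leak}
\Pr[\vec x+\sigma\vec Z\in S_r]\leq\Phi(-r/\sigma)\leq e^{-r^2/(2\sigma^2)}\qquad\text{for all }\vec x\notin S.
\end{equation}

\paragraph{Quadratics}
If $F(\vec x)=\frac12\vec x^\top\vec A\vec x+\vec a^\top\vec x+a_0$ with $\vec A$ symmetric, then under $\gamma_s$,
\begin{equation}\label{eq:var}
\Var F=\tfrac12s^2\norm{\vec A}_F^2+s\norm{\vec a}_2^2 .
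\end{equation}

\begin{lemma}[folklore]\label{lem:mgf}
If $s\vec A\preceq(1-\kappa)\vec I$ for some $\kappa\in(0,1]$, then $\log\E\,e^{F-\E F}\leq\Var F/(2\kappa)$ under $\gamma_s$.
\end{lemma}
\begin{proof}
Let $\lambda_j$ be the eigenvalues of $s\vec A$, and let $u_j$ be the coordinates of $\sqrt s\,\vec a$ in the corresponding eigenbasis. Gaussian integration gives
\[
\log\E\,e^{F-\E F}=\sum_j\left(\frac{-\log(1-\lambda_j)-\lambda_j}{2}+\frac{u_j^2}{2(1-\lambda_j)}\right).
\]
For $\lambda\leq1-\kappa$ we have $-\log(1-\lambda)-\lambda=\int_0^\lambda\frac{t}{1-t}\,dt\leq\frac{\lambda^2}{2\kappa}$. Now compare with \eqref{eq:var}.
\end{proof}

\section{Statistics for Unknown Convex Sets}\label{sec:upper}

\subsection{The Envelope Estimator}
We first whiten the data using their empirical mean and covariance. Lemma \ref{lem:whiten} shows that this puts the instance in the following form.

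\begin{definition}[Normal position]
An instance is in normal position if $\vec0\in S$ and
\[
\frac{\alpha^2}{4}\vec I\preceq\vec\Theta^*\preceq\frac54\vec I,\qquad\norm{\vec\Theta^*-\vec I}_F\leq\frac4\alpha,\qquad\norm{\vec v^*}_2\leq\frac2\alpha .
\]
\end{definition}

Fix the constants $p=1+4/\alpha^2$ and $\eta_0=1/(4p)$. The estimator has three parameters: a variance $s\in[1-\eta_0,1]$, a degree $m\geq1$, and a tolerance $\xi\in(0,1/4)$. We write $L=\log(1/\xi)$. Let $\vec h(\vec x)$ be the vector of Hermite polynomials of degree at most $m$, scaled to be orthonormal under $\gamma_s$, and let $\nu=\gamma_s/\gamma_1$. Given fresh samples $\vec x_1,\dots,\vec x_n$ from $P$, consider the following program over quadratics $q$:
\begin{equation}\label{eq:program}
\text{minimize}\quad\frac{\sum_i\nu(\vec x_i)q(\vec x_i)}{\sum_i\nu(\vec x_i)}
\qquad\text{subject to}\quad
\frac1n\sum_{i=1}^n\gamma_s(\vec x_i)\,e^{-q(\vec x_i)}\,\vec h(\vec x_i)\vec h(\vec x_i)^\top\preceq(1+2\xi)\vec I .
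\end{equation}
The constraint says that
\begin{equation}\label{eq:constraint}
\frac1n\sum_{i=1}^n\gamma_s(\vec x_i)\,e^{-q(\vec x_i)}f(\vec x_i)^2\leq(1+2\xi)\norm f^2\qquad\text{for all polynomials $f$ of degree at most $m$.}
\end{equation}
The left side is convex in $q$ and the objective is linear, so the program is convex. It makes no reference to $S$. We will not need an exact minimizer. Call $\hat q$ \emph{acceptable} if it is feasible and its objective value exceeds that of $q^*$ by at most $\xi$.

\subsection{Useful Lemmas}
We use three standard facts about polynomials of Gaussian variables.

\begin{lemma}\label{lem:facts}
The following hold under $\gamma_s$.
\begin{itemize}
\item[(a)] (Hypercontractivity; Chapters 9 and 11 of \cite{OD14}) If $f$ has degree at most $m$ and $t\geq2$, then $\norm f_{L^t}\leq(t-1)^{m/2}\norm f$.
\item[(b)] (Carbery and Wright \cite{CW01}) If $F$ is a quadratic with $\norm F=1$, then $\gamma_s(|F|\leq t)\leq C_0\sqrt t$ for all $t>0$, where $C_0$ is an absolute constant.
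\item[(c)] (Smoothing; Chapter 11 of \cite{OD14}) Let $\chi:\R^d\to[0,1]$ be measurable, let $s,\sigma\in(0,1]$, and put $g(\vec x)=\E\,\chi(\vec x+\sigma\vec Z)$. The orthogonal projection $f$ of $g$ onto polynomials of degree at most $m$ satisfies $\norm{f-g}\leq e^{-m\sigma^2/4}$.
\end{itemize}
\end{lemma}

For part (c), note that $\vec z\mapsto g(\sqrt s\,\vec z)$ is the image of $\vec z\mapsto\chi(\sqrt{s+\sigma^2}\,\vec z)$ under the Gaussian noise operator with correlation $\rho=(1+\sigma^2/s)^{-1/2}\leq e^{-\sigma^2/4}$. That operator multiplies the Hermite component of degree $j$ by $\rho^j$.

The next lemma is essentially the initialization step of \cite{DGTZ18}. We include a proof because we also need two consequences of convexity.

\begin{lemma}\label{lem:whiten}
Let $\bar{\vec\mu}$ and $\bar{\vec\Sigma}$ be the empirical mean and covariance of $Cd^2$ samples from $P$. With probability at least $0.999$, the map $\vec x\mapsto\bar{\vec\Sigma}^{-1/2}(\vec x-\bar{\vec\mu})$ puts the instance in normal position.
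\end{lemma}
\begin{proof}
An affine change of the original coordinates changes the whitened instance only by an orthogonal map, so we may assume $\gamma^*=\gamma_1$. Let $\vec\mu_P$ and $\vec\Sigma_P$ be the mean and covariance of $P$. By Cauchy--Schwarz, $|\E_PF-\E_{\gamma_1}F|\leq\sqrt{\Var_{\gamma_1}F/\alpha}$ for every quadratic $F$. Hence $\norm{\vec\mu_P}_2\leq\alpha^{-1/2}$ and $\norm{\E_P\vec x\vec x^\top-\vec I}_F\leq\sqrt{2/\alpha}$, which give $\norm{\vec\Sigma_P-\vec I}_F\leq3/\alpha$.

Every one-dimensional marginal of $P$ has density at most $1/(\alpha\sqrt{2\pi})$, and therefore variance at least $2\pi\alpha^2/12\geq\alpha^2/2$. Conditioning a Gaussian on a convex set does not increase its covariance \cite{BL76}. Thus $\frac{\alpha^2}{2}\vec I\preceq\vec\Sigma_P\preceq\vec I$.

Each coordinate has fourth moment at most $3/\alpha$ under $P$. By Chebyshev's inequality, $Cd^2$ samples make both $\norm{\bar{\vec\mu}-\vec\mu_P}_2$ and $\norm{\bar{\vec\Sigma}-\vec\Sigma_P}_F$ at most $\alpha^2/4$ with probability $0.999$. The whitened instance has $\vec\Theta^*=\bar{\vec\Sigma}$ and $\vec v^*=-\bar{\vec\Sigma}^{1/2}\bar{\vec\mu}$, which satisfy the required bounds. The new origin $\bar{\vec\mu}$ lies in $S$ by convexity.
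\end{proof}

\subsection{Error Analysis}
From now on the instance is in normal position. For a noise level $\sigma>0$, set $r=\sigma\sqrt{2L}$, so that the bound in \eqref{eq:leak} equals $\xi$. Define the \emph{escape probability}
\[
\Esc(s,\sigma)=\Pr\left[\vec X\in S\text{ and }\vec X+\sigma\vec Z\notin S_r\right],\qquad\vec X\sim\gamma_s .
\]
This equals $\gamma_s(S)-\gamma_{s+\sigma^2}(S_r)+\Pr[\vec X\notin S,\ \vec X+\sigma\vec Z\in S_r]$, so \eqref{eq:leak} gives
\begin{equation}\label{eq:esc}
\Esc(s,\sigma)\leq\gamma_s(S)-\gamma_{s+\sigma^2}(S_r)+\xi .
\end{equation}
Our first lemma says that escape is rare at a random variance. The bound does not depend on $d$.

\begin{lemma}[Most variances are good]\label{lem:scale}
Let $\eta\in(0,1)$ and $r\leq\sqrt\eta$. If $s$ is uniform on $[1-\eta,1]$, then
\[
\E_s\,\Esc(s,\sigma)\leq\xi+\frac{\sigma^2}{\eta}+\frac{17r}{\sqrt\eta}.
\]
\end{lemma}

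Let $\bar\nu=\nu/\E_P\nu$, and let $P_s$ be the distribution with density $\bar\nu$ relative to $P$. The objective of \eqref{eq:program} estimates $\E_{P_s}q$. The next lemma shows that a direction which barely increases this objective must be negative on a good part of $S$.

\begin{lemma}[Anti-concentration after reweighting]\label{lem:negative}
There are constants $C$ and $b\in(0,1/2]$, depending only on $\alpha$, such that the following hold for all $s\in[1-\eta_0,1]$.
\begin{itemize}
\item[(a)] $\E_{P_s}|F|\leq C\norm F_{L^p}$ for every measurable $F$.
\item[(b)] If $F$ is a quadratic with $\norm F=1$ and $\E_{P_s}F\leq b$, then $\gamma_s(S\cap\{F\leq-4b\})\geq b$.
\end{itemize}
\end{lemma}

Put $\theta=b^4/10$. We call the parameters $(s,m,\xi)$ \emph{admissible} if there is a $\sigma\in(0,\theta]$ with
\begin{equation}\label{eq:admissible}
\Esc(s,\sigma)\leq\theta,\qquad m\geq4L/\sigma^2,\qquad m\xi\leq\theta .
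\end{equation}
For such parameters, a polynomial of degree $m$ can concentrate on the region where $F$ is negative while nearly vanishing outside $S$.

\begin{lemma}[Witness polynomial]\label{lem:witness}
Let $(s,m,\xi)$ be admissible, and let $F$ be a quadratic with $\norm F=1$ and $\E_{P_s}F\leq b$. There is a polynomial $f$ of degree at most $m$ such that
\[
\norm f\leq1,\qquad\int_{\R^d\setminus S}f^2\,d\gamma_s\leq4\xi^2,\qquad\int_SFf^2\,d\gamma_s\leq-b^2 .
\]
\end{lemma}

We need concentration only at the true parameter. Write $w=\gamma_se^{-q^*}$.

\begin{lemma}[Concentration of moments]\label{lem:conc}
There is a constant $C_1=C_1(\alpha)$ such that, if
\begin{equation}\label{eq:n}
n\geq d^{C_1m}\,e^{C_1(1-s)^2d}\,\xi^{-2},
\end{equation}
then the following holds with probability at least $0.999$. For all quadratics $F$ and all polynomials $f$ of degree at most $m$,
\begin{align}
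\left|\frac1n\sum_{i=1}^nw(\vec x_i)F(\vec x_i)f(\vec x_i)^2-\int_SFf^2\,d\gamma_s\right|&\leq\xi\norm F\norm f^2,\label{eq:conc1}\\
\left|\frac1n\sum_{i=1}^n\bar\nu(\vec x_i)F(\vec x_i)-\E_{P_s}F\right|&\leq\xi\norm F.\label{eq:conc2}
\end{align}
\end{lemma}

The last two lemmas combine to give the guarantee for the program.

\begin{lemma}[$\hat q$ is close to the true log-density]\label{lem:close}
Let $(s,m,\xi)$ be admissible and let $n$ satisfy \eqref{eq:n}. With probability at least $0.998$, every acceptable $\hat q$ satisfies $\norm{\hat q-q^*}\leq8\xi/b^2$, and an acceptable $\hat q$ can be found in time $\poly(n)$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main1}}
Apply Lemma \ref{lem:whiten}. Both error measures in the theorem are invariant under affine maps, so we may work in normal position and map the answer back at the end. For a small constant $c$, set
\[
\eta=\frac{\eta_0\log d}{2d^{1/3}},\qquad\xi=\frac{c\,\eps}{d},\qquad r=10^{-5}\theta\sqrt\eta,\qquad\sigma=\frac{r}{\sqrt{2L}},\qquad m=\left\lceil\frac{4L}{\sigma^2}\right\rceil .
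\]
Note that $\eta\leq\eta_0$, because $\log d\leq2d^{1/3}$. Draw $s$ uniformly from $[1-\eta,1]$.

We check \eqref{eq:admissible}. Clearly $\sigma\leq r\leq\theta$. If $c\leq10^{-4}\theta$, then Lemma \ref{lem:scale} gives $\E_s\Esc(s,\sigma)\leq10^{-3}\theta$. By Markov's inequality, $\Esc(s,\sigma)\leq\theta$ with probability at least $0.999$. Moreover,
\[
m=O(L^2/\eta)=O\left(d^{1/3}L^2/\log d\right),
\]
so $m\xi=O(d^{1/3}\sqrt\xi)$, which is at most $\theta$ when $c$ is small. Since $L=O(\log(d/\eps))$, condition \eqref{eq:n} holds for some $n$ with
\[
\log n=O\left(m\log d+\eta^2d+L\right)=O\left(d^{1/3}\log^2(d/\eps)\right).
\]

Lemma \ref{lem:close} now produces $\hat q(\vec x)=-\frac12\vec x^\top\hat{\vec\Theta}\vec x+\hat{\vec v}^\top\vec x+\text{const}$ with $\norm{\hat q-q^*}=O(\xi)$. By \eqref{eq:var}, both $\|\hat{\vec\Theta}-\vec\Theta^*\|_F$ and $\norm{\hat{\vec v}-\vec v^*}_2$ are $O(\xi)$. In particular, $\hat{\vec\Theta}\succeq\frac{\alpha^2}{8}\vec I$ for small $c$. We output $\hat{\vec\Sigma}=\hat{\vec\Theta}^{-1}$ and $\hat{\vec\mu}=\hat{\vec\Sigma}\hat{\vec v}$. The identities
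\[
\hat{\vec\Sigma}-\vec\Sigma^*=\hat{\vec\Sigma}(\vec\Theta^*-\hat{\vec\Theta})\vec\Sigma^*,\qquad
\hat{\vec\mu}-\vec\mu^*=(\hat{\vec\Sigma}-\vec\Sigma^*)\hat{\vec v}+\vec\Sigma^*(\hat{\vec v}-\vec v^*),
\]
together with normal position, show that both errors in the theorem are $O(\xi)$. They are at most $\eps$ when $c$ is small. The total failure probability is at most $0.004$. \qed

\subsection{Proof of Lemma \ref{lem:scale}}
\begin{proof}
If $S=\R^d$, the escape probability is zero. Otherwise, consider the signed distance to the boundary,
\[
\sd(\vec x)=\max_{\norm{\vec u}_2=1}\Big(\vec u^\top\vec x-\sup_{\vec y\in S}\vec u^\top\vec y\Big).
\]
The maximum is finite, and it is attained because the expression is upper semicontinuous in $\vec u$. We have $S=\{\sd\leq0\}$ and $S_r=\{\sd\leq-r\}$. If the unit vector $\vec u$ attains the maximum at $\vec x$, then $\sd(\vec x+\vec z)\geq\sd(\vec x)+\vec u^\top\vec z$ for all $\vec z$. So for every bounded nondecreasing $\psi$ and every $\tau>0$,
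\begin{equation}\label{eq:compare}
\E\,\psi\left(\sd(\vec x+\sqrt\tau\vec Z)\right)\geq\E\,\psi\left(\sd(\vec x)+\sqrt\tau Z_1\right).
\end{equation}

We choose a $\psi$ that is strongly convex on $[-r,0]$ and only mildly concave elsewhere. Let $\ell=\sqrt\eta$ and
\[
\psi(y)=\frac1\ell\int_{-\infty}^y\Phi(a/r)\,\Phi(-a/\ell)\,da .
\]
This function is smooth and increasing, with bounded first and second derivatives. Splitting the integral at zero gives $0\leq\psi\leq(r+\ell)/(\ell\sqrt{2\pi})\leq0.8$. Also,
\begin{equation}\label{eq:psi}
\psi''(y)=\frac{\varphi(y/r)\Phi(-y/\ell)}{r\ell}-\frac{\Phi(y/r)\varphi(y/\ell)}{\ell^2}\geq\frac{0.12}{r\ell}\one_{[-r,0]}(y)-\frac{0.4}{\eta}.
\end{equation}

Let $H(t)=\int\psi(\sd(\vec x))\,d\gamma_t(\vec x)$. It is smooth for $t>0$ because $\psi$ is bounded. By \eqref{eq:compare}, $H(t+\tau)\geq\E\,\psi(\sd(\vec X)+\sqrt\tau Z_1)$ for $\vec X\sim\gamma_t$. Subtract $H(t)$, divide by $\tau$, and let $\tau\to0$. Taylor's theorem and \eqref{eq:psi} give
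\[
H'(t)\geq\frac12\E\,\psi''(\sd(\vec X))\geq\frac{0.06}{r\ell}\,\gamma_t(S\setminus S_r)-\frac{0.2}{\eta}.
\]
Integrate over $t\in[1-\eta+\sigma^2,1+\sigma^2]$. Since $H$ takes values in $[0,0.8]$, we obtain
\[
\E_s\,\gamma_{s+\sigma^2}(S\setminus S_r)\leq\frac1\eta\cdot\frac{r\ell}{0.06}\leq\frac{17r}{\sqrt\eta}.
\]
The remaining term telescopes:
\[
\E_s\left[\gamma_s(S)-\gamma_{s+\sigma^2}(S)\right]=\frac1\eta\left(\int_{1-\eta}^{1-\eta+\sigma^2}\gamma_t(S)\,dt-\int_1^{1+\sigma^2}\gamma_t(S)\,dt\right)\leq\frac{\sigma^2}{\eta}.
\]
Adding the last two bounds and using \eqref{eq:esc} proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:negative}}
\begin{proof}
(a) Let $u_s$ be the quadratic $\log(\gamma^*/\gamma_1)$ minus its mean under $\gamma_s$. The density of $P_s$ relative to $\gamma_s$ is $\one_Se^{u_s}/\int_Se^{u_s}d\gamma_s$. The Hessian of $u_s$ is $\vec I-\vec\Theta^*$ and its linear coefficient is $\vec v^*$, so $\norm{u_s}\leq C$ by \eqref{eq:var}. The exponent conjugate to $p$ is $p'=1+\alpha^2/4$, and
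\[
sp'(\vec I-\vec\Theta^*)\preceq\left(1-\alpha^4/16\right)\vec I .
\]
By Lemma \ref{lem:mgf}, $\norm{e^{u_s}}_{L^{p'}}\leq C$ for all $s\in[1-\eta_0,1]$. In view of H\"older's inequality, it remains to bound $\int_Se^{u_s}d\gamma_s$ from below.

First take $s=1$. By Jensen's inequality, $\gamma^*/\gamma_1=e^{u_1}/\E_{\gamma_1}e^{u_1}\leq e^{u_1}$. Hence $\alpha\leq\gamma^*(S)\leq C\gamma_1(S)^{1/p}$, so $\gamma_1(S)\geq c$. Because $S$ is convex and contains the origin, $S\subseteq S/\sqrt s$ for $s\leq1$. Therefore $\gamma_s(S)=\gamma_1(S/\sqrt s)\geq c$. Jensen's inequality and Cauchy--Schwarz now give
\[
\int_Se^{u_s}\,d\gamma_s\geq\gamma_s(S)\exp\left(-\norm{u_s}/\sqrt{\gamma_s(S)}\right)\geq c .
\]

(b) By part (a) and Lemma \ref{lem:facts}(b), there is a $t_0=t_0(\alpha)>0$ with $P_s(|F|\leq t_0)\leq1/2$. Thus $\E_{P_s}|F|\geq t_0/2$. If $\E_{P_s}F\leq t_0/4$, the negative part of $F$ has expectation at least $t_0/8$. Let $T_0=S\cap\{F\leq-t_0/16\}$. Then
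\[
\frac{t_0}{16}\leq\E_{P_s}\left[|F|\one_{T_0}\right]\leq C\norm F_{L^{2p}}\gamma_s(T_0)^{1/(2p)}\leq C(2p-1)\,\gamma_s(T_0)^{1/(2p)},
\]
where the last step is Lemma \ref{lem:facts}(a). So $\gamma_s(T_0)\geq c_0$ for some $c_0=c_0(\alpha)>0$. Take $b=\min(c_0,t_0/64,1/2)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:witness}}
\begin{proof}
Write $F(\vec x)=\frac12\vec x^\top\vec A\vec x+\vec a^\top\vec x+a_0$. Let $\vec X\sim\gamma_s$ and $\vec Y=\vec X+\sigma\vec Z$, with $\sigma$ as in \eqref{eq:admissible}. Adding noise shifts the mean of $F$, and we compensate by setting $\tilde F=F-\frac12\sigma^2\tr\vec A$. Then
\[
\tilde F(\vec Y)-F(\vec X)=\sigma\vec Z^\top(\vec A\vec X+\vec a)+\tfrac12\sigma^2\left(\vec Z^\top\vec A\vec Z-\tr\vec A\right).
\]
The second moment of this difference is $\sigma^2(s\norm{\vec A}_F^2+\norm{\vec a}_2^2)+\frac12\sigma^4\norm{\vec A}_F^2$. It is at most $8\sigma^2$, by \eqref{eq:var} and $s\geq1/2$. Hence the event
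\[
\mathcal B=\{\vec X\in S,\ \vec Y\notin S_r\}\cup\{|\tilde F(\vec Y)-F(\vec X)|\geq2b\}
\]
has probability at most $\theta+2\sigma^2/b^2\leq b^4$.

Let $\chi$ be the indicator of $S_r\cap\{\tilde F\leq-2b\}$, and let $g(\vec x)=\E\,\chi(\vec x+\sigma\vec Z)$. Put $T=S\cap\{F\leq-4b\}$, so that $\gamma_s(T)\geq b$ by Lemma \ref{lem:negative}(b). Outside $\mathcal B$, the condition $\vec X\in T$ forces $\chi(\vec Y)=1$, and the condition $F(\vec X)\geq0$ forces $\chi(\vec Y)=0$. Therefore
\[
\int_T(1-g)\,d\gamma_s\leq b^4\qquad\text{and}\qquad\int_{\{F\geq0\}}g\,d\gamma_s\leq b^4 .
\]
We use $g^2\geq1-2(1-g)$ on $T$, and Cauchy--Schwarz with $g^4\leq g$ on $\{F\geq0\}$. The rest of $S$ contributes a nonpositive amount. Since $b\leq1/2$,
\begin{equation}\label{eq:g}
\int_SFg^2\,d\gamma_s\leq-4b\,(b-2b^4)+b^2\leq-2b^2 .
\end{equation}

Let $f$ be the projection of $g$ onto polynomials of degree at most $m$. Then $\norm f\leq1$, and $\norm{f-g}\leq\xi$ by Lemma \ref{lem:facts}(c). By \eqref{eq:leak}, $g\leq\xi$ outside $S$, so $\int_{\R^d\setminus S}f^2d\gamma_s\leq4\xi^2$. H\"older's inequality and hypercontractivity give
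\[
\norm{Ff}\leq\norm F_{L^{2m+2}}\norm f_{L^{2+2/m}}\leq(2m+1)(1+2/m)^{m/2}\leq e(2m+1).
\]
Consequently,
\[
\int|F|\,|f^2-g^2|\,d\gamma_s\leq\norm{f-g}\left(\norm{Ff}+\norm{Fg}\right)\leq10m\xi\leq10\theta\leq b^2 .
\]
Combining this with \eqref{eq:g} finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}
\begin{proof}
Both empirical averages are unbiased. Let $M=(d+1)^{m+2}$. Each of $F$ and $f$ has at most $M$ Hermite coefficients, so the $\ell_1$ norm of its coefficients is at most $\sqrt M$ times its $L^2$ norm. It thus suffices that at most $2M^3$ empirical averages each lie within $\xi M^{-3/2}$ of their means. They are the averages of $w\,h_1h_2h_3$ and of $\bar\nu\,h_1$, where $h_1,h_2,h_3$ are orthonormal Hermite polynomials of degrees at most $2,m,m$ respectively. We show that all these functions have second moment at most $C^me^{C(1-s)^2d}$ under $P$. The lemma then follows from Chebyshev's inequality and a union bound.

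Let $G=\log(\gamma_s/\gamma^*)$, so that $w\leq e^G$. By H\"older's inequality and hypercontractivity,
\[
\E_P\left[(w\,h_1h_2h_3)^2\right]=\int_Sw\,(h_1h_2h_3)^2\,d\gamma_s\leq\norm{e^G}\prod_{j=1}^3\norm{h_j}_{L^{12}}^2\leq11^{2m+2}\norm{e^G}.
\]
In the rest of this paragraph, expectations are under $\gamma_s$. By \eqref{eq:var},
\[
V:=\Var G=\tfrac12\norm{s\vec\Theta^*-\vec I}_F^2+s\norm{\vec v^*}_2^2\leq(1-s)^2d+C .
\]
We have $\E\,e^{-G}=1$ and $\vec I-s\vec\Theta^*\preceq(1-\alpha^2/8)\vec I$. Lemma \ref{lem:mgf} applied to $-G$ gives $\E G=\log\E\,e^{-(G-\E G)}\leq4V/\alpha^2$. Since $2(s\vec\Theta^*-\vec I)\preceq\frac12\vec I$, the same lemma applied to $2G$ gives $\log\E\,e^{2G}\leq2\E G+4V\leq CV$. This is the required bound on $\norm{e^G}$.

For the second family, $\E_{P_s}[1/\nu]=1/\E_P\nu$. By Lemma \ref{lem:negative}(a),
\[
\E_P\left[(\bar\nu h_1)^2\right]=\E_{P_s}[\nu h_1^2]\;\E_{P_s}[1/\nu]\leq C\norm{h_1}_{L^{4p}}^2\norm\nu_{L^{2p}}\norm{1/\nu}_{L^p}.
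\]
The right side is unchanged if we rescale $\nu$, so we may assume that $\log\nu$ has mean zero under $\gamma_s$. Its Hessian is $-\frac{1-s}{s}\vec I$ and its variance is $(1-s)^2d/2$. For $|t|\leq2p$ we have $|t|(1-s)\leq1/2$, so Lemma \ref{lem:mgf} gives $\E_{\gamma_s}\nu^t\leq\exp(t^2(1-s)^2d/2)$. Take $t=2p$ and $t=-p$, and bound $\norm{h_1}_{L^{4p}}$ by hypercontractivity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:close}}
\begin{proof}
Assume the event of Lemma \ref{lem:conc}. Let $\hat q$ be acceptable, put $\delta=\norm{\hat q-q^*}$, and suppose that $\delta>8\xi/b^2$. Let $F=(\hat q-q^*)/\delta$. The bound on the objective, together with \eqref{eq:conc2} for the constant function, gives
\[
\frac\delta n\sum_i\bar\nu(\vec x_i)F(\vec x_i)\leq\frac\xi n\sum_i\bar\nu(\vec x_i)\leq2\xi .
\]
Applying \eqref{eq:conc2} to $F$ and recalling that $\xi\leq\theta$, we get $\E_{P_s}F\leq2\xi/\delta+\xi\leq b$. Let $f$ be the polynomial from Lemma \ref{lem:witness}. We have $\gamma_se^{-\hat q}=we^{-\delta F}\geq w(1-\delta F)$ everywhere. So \eqref{eq:constraint} and \eqref{eq:conc1} imply
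\[
\norm f^2+2\xi\;\geq\;\frac1n\sum_iw(\vec x_i)\left(1-\delta F(\vec x_i)\right)f(\vec x_i)^2\;\geq\;\left(\norm f^2-4\xi^2-\xi\right)+\delta\,(b^2-\xi).
\]
Hence $\delta b^2/2\leq3\xi+4\xi^2\leq4\xi$, a contradiction.

It remains to find an acceptable point. Identify a quadratic with its coefficients $(\vec A,\vec a,a_0)$ under the Euclidean norm. In normal position, $q^*$ has norm $O(d)$. Let $R=1+\max_i\norm{\vec x_i}_2^2$. By Markov's inequality, $R=O(nd)$ with probability at least $0.999$. Let $U$ be the ball of radius $\xi/(3R)$ around $q^*$. Every $q\in U$ satisfies $|q(\vec x_i)-q^*(\vec x_i)|\leq\xi/3$ for all $i$. By \eqref{eq:conc1} with $F=1$, and because $e^{\xi/3}(1+\xi)\leq1+2\xi$, every point of $U$ is acceptable.

Run the ellipsoid method, starting from a ball of radius $O(d)$ that contains $U$. At an infeasible center, cut with the gradient of a violated inequality \eqref{eq:constraint}, which symmetric Gaussian elimination finds. At a feasible center, cut with the objective. After $\poly(d,\log n)$ steps the ellipsoid has smaller volume than $U$, so some point of $U$ has been cut off. This can happen only at a feasible center whose objective value is no larger than that of the point. The best feasible center is therefore acceptable. Each step takes time $\poly(n)$.
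\end{proof}

\section{The Lower Bound}\label{sec:lower}

We prove Theorem \ref{thm:main2} in a model that gives the estimator more information. A \emph{censored sample} is obtained by drawing $\vec x$ from the Gaussian, and reporting $\vec x$ if $\vec x\in S$ and the symbol $\bot$ otherwise.

\subsection{The Hard Instances}
Put $D=d-1$, and write points as $\vec x=(z,\vec y)\in\R\times\R^D$. We first choose the rates at which points are to be deleted. These do not depend on $d$.

Let $\beta=(1-\alpha)/100$, and choose $W$ with $\Pr[|Z_1|>W-1]\leq\beta$. On the rectangle $Q=[-1,1]\times[-W,W]$, let
\[
l_0(a,z)=a^2+4a+z^2-K,
\]
where $K$ is large enough that $e^{l_0}\leq\beta/2$ on $Q$. Define
\[
\Lambda_\pm(a,z)=e^{l_0(a,z)}\pm\eps_0z,\qquad l_\pm=\log\Lambda_\pm .
\]
We have $\partial_al_0\geq2$ and $\nabla^2l_0=2\vec I$, and $l_\pm\to l_0$ in $C^2(Q)$ as $\eps_0\to0$. So we can fix $\eps_0=\eps_0(\alpha)\in(0,1)$ such that, on $Q$,
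\begin{equation}\label{eq:rates}
0<\Lambda_\pm\leq\beta,\qquad\partial_al_\pm\geq3/2,\qquad\nabla^2l_\pm\succeq\vec I .
\end{equation}
The two Gaussians are $\gamma_\pm=\cN(\pm\eps_0\vec e_1,\vec I)$.

Next we realize these rates by a random set. Let
\[
t=D^{1/6},\qquad N=1/\Phi(-t),\qquad\rho_0=\sqrt D-t,\qquad\rho_1=\sqrt D+t,\qquad a(\rho)=(\rho-\sqrt D)/t .
\]
For $l\leq0$, let $\tau(l)\geq t$ be the solution of $N\Phi(-\tau)=e^l$. For $\rho\in[\rho_0,\rho_1]$ and $|z|\leq W$, put
\[
B_\pm(\rho,z)=\rho\cdot\tau\left(l_\pm(a(\rho),z)\right).
\]
Let $\Pi$ be a Poisson process on $\R^D$ whose intensity is $N$ times the standard Gaussian measure. Define
\[
S_\pm=\left\{(z,\vec y):\ |z|\leq W,\ \ \norm{\vec y}_2\leq\rho_1,\ \ \vec g^\top\vec y\leq B_\pm\left(\max(\norm{\vec y}_2,\rho_0),z\right)\text{ for all }\vec g\in\Pi\right\}.
\]

\subsection{Indistinguishability}
The properties we need are collected in the following statement.

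\begin{theorem}\label{thm:hard}
For all sufficiently large $d$, the following hold.
\begin{itemize}
\item[(a)] \textbf{Convexity}: $S_+$ and $S_-$ are convex for every outcome of $\Pi$.
\item[(b)] \textbf{Mass}: For each sign, $\gamma_\pm(S_\pm)\geq\alpha$ with probability at least $0.97$.
\item[(c)] \textbf{Indistinguishability}: Let $\mathcal L_\pm$ be the law of $n'$ censored samples from $(\gamma_\pm,S_\pm)$, where the random set is drawn once. If $n'\leq\exp(d^{1/3}/15)$, then the total variation distance between $\mathcal L_+$ and $\mathcal L_-$ is at most $1/5$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main2} follows. Suppose that an estimator uses $n\leq\exp(d^{1/3}/20)$ truncated samples and achieves error less than $\eps_0$ with probability at least $2/3$ on every instance allowed there. Draw $n'=\lceil100n/\alpha\rceil$ censored samples, run the estimator on the first $n$ visible ones, and report the sign of $\hat\mu_1$. If the set has mass at least $\alpha$, then Markov's inequality shows that there are $n$ visible samples with probability at least $0.99$. By (a) and (b), the reported sign is correct with probability at least $2/3-0.04>0.62$ under each hypothesis. The total variation distance is then at least $0.24$, which contradicts (c) for large $d$.

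\subsection{Useful Lemmas}
We use the following standard Gaussian estimates.

\begin{lemma}[folklore]\label{lem:gauss}
The Mills ratio $\mathcal R(u)=\Phi(-u)/\varphi(u)$ satisfies $u/(1+u^2)\leq\mathcal R(u)\leq1/u$ and $\mathcal R'(u)=u\mathcal R(u)-1$ for $u>0$. If $\vec y,\vec y'$ are independent standard Gaussian vectors in $\R^D$ and $u\geq1$, then
\[
\Pr\left[\big|\norm{\vec y}_2-\sqrt D\big|>u\right]\leq2e^{-(u-1)^2/2},\qquad
\Pr\left[\vec y^\top\vec y'>\tfrac12\norm{\vec y}_2\norm{\vec y'}_2\right]\leq e^{-D/8}.
\]
\end{lemma}

\begin{lemma}\label{lem:poisson}
Let $\Pi$ be a Poisson process with finite intensity measure $\lambda$, and let $A_1,\dots,A_{n'}$ be measurable sets. The joint law of the indicators $\one\{\Pi\cap A_i=\emptyset\}$ is within total variation distance $2\sum_{i\neq j}\lambda(A_i\cap A_j)$ of the product of its marginals.
\end{lemma}
\begin{proof}
The sets $A_i'=A_i\setminus\bigcup_{j\neq i}A_j$ are disjoint, so the indicators $\one\{\Pi\cap A_i'=\emptyset\}$ are independent. The $i$'th of them differs from $\one\{\Pi\cap A_i=\emptyset\}$ with probability at most $\lambda(A_i\setminus A_i')$. Their joint law is therefore within $\sum_i\lambda(A_i\setminus A_i')\leq\sum_{i\neq j}\lambda(A_i\cap A_j)$ of each of the two laws in the statement.
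\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
We drop the subscript $\pm$ where the sign plays no role.

\paragraph{The bent constraints are convex:}
Differentiating $N\Phi(-\tau(l))=e^l$ gives $\tau'=-\mathcal R(\tau)$ and $\tau''=\mathcal R(\tau)\mathcal R'(\tau)$. Since $\tau(0)=t$, Lemma \ref{lem:gauss} shows that, uniformly for $l$ in a bounded subset of $(-\infty,0]$,
\[
\tau(l)=t+O(t^{-1}),\qquad\tau'(l)=-t^{-1}+O(t^{-3}),\qquad\tau''(l)=O(t^{-3}).
\]
So as $t\to\infty$, we have $t(\tau(l)-t)\to-l$ and $\tau(l)/t\to1$, uniformly on such sets and together with two derivatives. Because $\sqrt D=t^3$, we can write $\rho=t^3+ta$, and then
\[
\frac{B(\rho,z)}{t^2}-t^2=t\left(\tau(l(a,z))-t\right)+a\,\frac{\tau(l(a,z))}{t}\ \longrightarrow\ a-l(a,z)\qquad\text{in }C^2(Q).
\]
By \eqref{eq:rates}, the limit has Hessian at most $-\vec I$, and its derivative in $a$ is at most $-1/2$. Hence, for large $d$, the function $B$ is jointly concave and is decreasing in $\rho$. The map $\vec y\mapsto\max(\norm{\vec y}_2,\rho_0)$ is convex. It follows that $B(\max(\norm{\vec y}_2,\rho_0),z)$ is concave on the convex set $\{|z|\leq W,\ \norm{\vec y}_2\leq\rho_1\}$. Each constraint in the definition of $S$ is thus convex, which proves (a).

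\paragraph{The survival probability of a point:}
Let $\Omega=\{(z,\vec y):|z|\leq W,\ \rho_0\leq\norm{\vec y}_2\leq\rho_1\}$. For $\vec x=(z,\vec y)\in\Omega$, we write $\Lambda(\vec x)$ for $\Lambda(a(\norm{\vec y}_2),z)$, and likewise $l(\vec x)$ and $l_0(\vec x)$. Such a point lies in $S$ exactly when $\Pi$ misses the halfspace
\[
A(\vec x)=\left\{\vec g:\ \vec g^\top\vec y/\norm{\vec y}_2>\tau(l(\vec x))\right\}.
\]
This halfspace has intensity $N\Phi(-\tau(l(\vec x)))=\Lambda(\vec x)$. Therefore
\begin{equation}\label{eq:survive}
\Pr_\Pi[\vec x\in S]=e^{-\Lambda(\vec x)}\geq1-\beta\qquad\text{for all }\vec x\in\Omega .
\end{equation}
By the choice of $W$ and Lemma \ref{lem:gauss}, $\gamma_\pm(\Omega)\geq1-2\beta$ for large $d$. So the expected mass outside $S$ is at most $3\beta=0.03(1-\alpha)$, and Markov's inequality proves (b).

\paragraph{Independent deletion hides the sign:}
Consider an ideal experiment in which a draw $\vec x\sim\gamma_\pm$ is shown with probability $e^{-\Lambda_\pm(\vec x)}$ if $\vec x\in\Omega$, and is hidden if $\vec x\notin\Omega$, independently across draws. The visible part of one observation has the following density on $\Omega$:
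\[
\gamma_1(\vec x)\,e^{\pm\eps_0z-\eps_0^2/2}\cdot\exp\left(-e^{l_0(\vec x)}\mp\eps_0z\right)=\gamma_1(\vec x)\exp\left(-\eps_0^2/2-e^{l_0(\vec x)}\right).
\]
This does not depend on the sign, so neither does the probability of $\bot$. The two ideal experiments have the same law.

\paragraph{Comparing with the ideal experiment:}
Draw the $n'$ Gaussian points $\vec x_i=(z_i,\vec y_i)$ first. By Lemma \ref{lem:gauss}, except with probability $2n'e^{-(t-1)^2/2}+n'^2e^{-D/8}$, every $\vec y_i$ has norm at least $\rho_0$ and every two of them have cosine at most $1/2$. Condition on such points. Those outside $\Omega$ are hidden in both experiments. By \eqref{eq:survive}, each point in $\Omega$ survives with the same probability in both, so only the dependence between points remains to be bounded.

Let $\vec x_i,\vec x_j\in\Omega$ with $i\neq j$. Every $\vec g\in A(\vec x_i)\cap A(\vec x_j)$ satisfies
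\[
\vec g^\top\left(\frac{\vec y_i}{\norm{\vec y_i}_2}+\frac{\vec y_j}{\norm{\vec y_j}_2}\right)>2t,
\]
and the vector in parentheses has squared norm at most $3$. Lemma \ref{lem:gauss} gives $N\leq6te^{t^2/2}$. So for large $t$, the intersection has intensity at most
\[
Ne^{-2t^2/3}\leq6te^{-t^2/6}\leq e^{-t^2/7}.
\]
By Lemma \ref{lem:poisson}, each of $\mathcal L_+$ and $\mathcal L_-$ is within total variation distance
\[
2n'e^{-(t-1)^2/2}+n'^2e^{-D/8}+2n'^2e^{-t^2/7}
\]
of the common ideal law. We have $t^2=(d-1)^{1/3}$ and $n'^2\leq\exp(2d^{1/3}/15)$, so this bound tends to zero as $d\to\infty$. This proves (c). \qed

\section{Conclusion}

We showed that estimating a Gaussian under unknown convex truncation takes $2^{\tilde\Theta(d^{1/3})}$ samples, and that a convex program attains this bound in time polynomial in the sample size. The upper and lower bounds come from the same trade-off. Samples closer to the center are less distorted by the boundary, but they are exponentially rarer.

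Some questions remain. The two exponents differ by a factor of $\log^2(d/\eps)$, and we have not optimized the dependence on $\alpha$. For polytopes with $k$ facets, we do not know whether the quasi-polynomial running time of Appendix \ref{sec:polytope} can be improved to $\poly(d,k,1/\eps)$.

\appendix
\section{Bounds for truncation by a polytope}\label{sec:polytope}

When $S$ has few facets, the escape probability is already small at $s=1$, so no reweighting is needed. We replace Lemma \ref{lem:scale} by the following inequality and keep the rest of Section \ref{sec:upper}.

\begin{lemma}[Nazarov's inequality; see \cite{CCK17}]\label{lem:nazarov}
Let $(G_1,\dots,G_k)$ be a centered Gaussian vector whose coordinates have variance one. For all $\vec y\in\R^k$ and $\delta>0$,
\[
\Pr[G_j\leq y_j\text{ for all }j]-\Pr[G_j\leq y_j-\delta\text{ for all }j]\leq\delta\left(\sqrt{2\log k}+2\right).
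\]
\end{lemma}

\begin{theorem}
In the setting of Theorem \ref{thm:main1}, suppose that $S$ is an intersection of at most $k$ unknown halfspaces, for a known $k\geq3$. Then the same guarantee can be achieved with $d^{O(\log k\cdot\log^2(\eps^{-1}\log k))}$ samples and time.
\end{theorem}
\begin{proof}
Put the instance in normal position. Write $S=\{\vec x:\vec u_j^\top\vec x\leq y_j\text{ for all }j\}$ with unit vectors $\vec u_j$. Since $\vec0\in S$, every $y_j$ is nonnegative. For small constants $c_1$ and $c_2$, chosen in that order, set
\[
s=1,\qquad r=\frac{c_1}{\sqrt{\log k}},\qquad\xi=\frac{c_2\,\eps}{\log^2k},\qquad\sigma=\frac{r}{\sqrt{2L}},\qquad m=\left\lceil\frac{4L}{\sigma^2}\right\rceil=O(L^2\log k).
\]
Let $G_j=\vec u_j^\top\vec Z$, $t=\sqrt{2\log(4k/\theta)}$ and $y_j'=\min(y_j,t)$. A union bound gives
\[
\gamma_1(S)\leq\Pr[G_j\leq y_j'\text{ for all }j]+\theta/4 .
\]
The set $S_r$ is obtained by lowering every $y_j$ by $r$, and $(y_j-r)/\sqrt{1+\sigma^2}\geq y_j'-r-\sigma^2t$. Therefore
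\[
\gamma_{1+\sigma^2}(S_r)\geq\Pr[G_j\leq y_j'-r-\sigma^2t\text{ for all }j].
\]
By \eqref{eq:esc} and Lemma \ref{lem:nazarov},
\[
\Esc(1,\sigma)\leq\xi+\theta/4+(r+\sigma^2t)\left(\sqrt{2\log k}+2\right).
\]
Since $\sigma\leq r$, a small $c_1$ makes the last term at most $\theta/2$ and ensures $\sigma\leq\theta$. We also have $m\xi=O(\sqrt\xi\log k)$, so a small $c_2$ gives $\xi\leq m\xi\leq\theta/4$. The parameters are thus admissible.

Condition \eqref{eq:n} holds for some $n=d^{O(L^2\log k)}$, and $L=O(\log(\eps^{-1}\log k))$. Lemma \ref{lem:close} and the last paragraph of the proof of Theorem \ref{thm:main1} complete the argument.
\end{proof}

\end{document}
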